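# A Short Proof that the Lanczos Method Is Nearly Optimal for Rational Matrix Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lanczos method for matrix functions (Lanczos-FA) is a standard way to approximate $f(A)b$ for a symmetric matrix $A$. Amsel, Chen, Greenbaum, Musco, and Musco proved that it is nearly optimal among Krylov subspace methods when $f$ is a rational function whose $q$ poles are real and lie outside the spectral interval of $A$. Their argument removes the poles one at a time and uses a different norm for each. We give a proof that treats the whole denominator at once. It consists of one identity and one norm estimate, and it improves the constant in their theorem by a factor of $q$. The same argument covers conjugate pairs of complex poles. Separately, we show that the constant must grow exponentially with $q$ when arbitrary numerators are allowed.

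## 1 Introduction

Let $A\in\mathbb R^{d\times d}$ be symmetric, let $b\in\mathbb R^d$ be nonzero, and let $\mathcal I=[\lambda_{\min},\lambda_{\max}]$ be the interval between the extreme eigenvalues of $A$. For a function $f$ on $\mathcal I$, the matrix $f(A)$ is obtained by applying $f$ to the eigenvalues of $A$ and keeping the eigenvectors. Solving linear systems, sampling Gaussian vectors, and integrating differential equations all call for products $f(A)b$.

Lanczos-FA [7, 9] often approximates such products almost as well as any method that searches the same subspace. The main theorem of Amsel, Chen, Greenbaum, Musco, and Musco [1, Theorem 4] makes this precise for a class of rational functions. The purpose of this paper is to give a simpler proof of that theorem.

### 1.1 Krylov subspace methods

After $k$ steps, a Krylov subspace method returns a vector in
$$
\mathcal K_k(A,b)=\{p(A)b:\deg p<k\}.
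$$
Let the columns of $Q$ be an orthonormal basis of this space, and put $T=Q^{\mathsf T}AQ$. Each eigenvalue of $T$ is a Rayleigh quotient of $A$, so it lies in $\mathcal I$.

**Definition 1.** The $k$th Lanczos-FA iterate is $\mathsf{lan}_k(f)=Qf(T)Q^{\mathsf T}b$.

The iterate does not depend on the choice of orthonormal basis. We work in exact arithmetic and allow $\dim\mathcal K_k(A,b)<k$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\kappa(M)=\|M\|\,\|M^{-1}\|$.

### 1.2 Optimality guarantees

Following [1], we compare the iterate with the best vector in a possibly smaller Krylov subspace.

**Definition 2.** Lanczos-FA is *nearly instance optimal* on $(f,A,b,k)$, with prefactor $C$ and comparison dimension $\ell\le k$, if
$$
\|f(A)b-\mathsf{lan}_k(f)\|\le C\min_{\deg p<\ell}\|f(A)b-p(A)b\|.
$$

The classical bound on the left side is $2\|b\|\min_{\deg p<k}\max_{\mathcal I}|f-p|$; see [9]. That bound sees only the extreme eigenvalues of $A$, whereas Definition 2 reflects the whole spectrum and the vector $b$.

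### 1.3 Existing near-optimality analyses

For $f(x)=1/x$ and positive definite $A$, Lanczos-FA is the conjugate gradient method, and Definition 2 holds with $C=\sqrt{\kappa(A)}$ and $\ell=k$. Related guarantees are known for the exponential [6] and for general linear systems [4].

For a rational function $r=n/m$ whose denominator has real zeros $z_1,\dots,z_q\notin\mathcal I$, Amsel et al. [1] prove that
$$
\|r(A)b-\mathsf{lan}_k(r)\|\le q\,\Big(\prod_{j=1}^q\kappa(A-z_jI)\Big)\min_{\deg p<k-q+1}\|r(A)b-p(A)b\|
\tag{1}
$$
whenever $k>\max\{\deg n,\,q-1\}$. Theirs is the only earlier proof of (1) that we know.

Schweitzer [11] later obtained $C=1+\kappa(A)^2$ and $\ell=k$ when $A$ is positive definite and $f(x)$ or $f(x)/x$ is a Stieltjes function. Chen and Persson [5] simplified his argument and found the best constant for that class, $\frac12(\kappa(A)^{1/2}+\kappa(A)^{-1/2})$. Both proofs use the positivity of a representing measure. They do not give (1), which allows repeated poles, poles on both sides of $\mathcal I$, and residues of either sign.

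### 1.4 Our contributions

In Section 2 we prove (1) from the definitions, without the leading factor $q$ (Theorem 3). The complete proof is in Section 2.1. Section 2.2 notes that it also handles conjugate pairs of complex poles, a case raised in [1, Section 5]. Section 3, which the proof does not use, shows that the exponential dependence on $q$ cannot be removed. Appendix B compares our argument with earlier ones.

## 2 Near optimality for rational functions

Let $n$ be a real polynomial, let $q\ge1$, and let
$$
r(x)=\frac{n(x)}{m(x)},\qquad m(x)=\prod_{j=1}^q(x-z_j),\qquad z_j\in\mathbb R\setminus\mathcal I .
\tag{2}
$$
The $z_j$ need not be distinct.

**Theorem 3.** *If $r$ is as in (2) and $k\ge\max\{\deg n,\,q\}$, then*
$$
\|r(A)b-\mathsf{lan}_k(r)\|\le \Big(\prod_{j=1}^q\kappa(A-z_jI)\Big)\min_{\deg p<k-q+1}\|r(A)b-p(A)b\|.
$$

The hypothesis of (1) implies this hypothesis, so Theorem 3 contains (1). (For $q=0$, inequality (1) is just Lemma 4(b) below.)

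### 2.1 Proof

The idea is that for each competing polynomial $p$, the error $r-p$ becomes a polynomial of degree at most $k$ after multiplication by $m$. Such polynomials pass between $A$ and $T$ by the following textbook fact [10, Proposition 6.3], whose proof we include.

**Lemma 4.** *Let $w$ be a polynomial.*

*(a) If $\deg w\le k$, then $w(T)Q^{\mathsf T}b=Q^{\mathsf T}w(A)b$.*

*(b) If $\deg w<k$, then $Qw(T)Q^{\mathsf T}b=w(A)b$.*

*Proof.* For $j<k$ we have $A^jb=QQ^{\mathsf T}A^jb$, and hence $Q^{\mathsf T}A^{j+1}b=TQ^{\mathsf T}A^jb$. Induction and linearity give (a). For (b), multiply (a) by $Q$ and use $w(A)b\in\mathcal K_k(A,b)$. $\square$

*Proof of Theorem 3.* Fix $p$ with $\deg p\le k-q$, and put $w=n-mp$. Then $r=p+w/m$, with $\deg p<k$ and $\deg w\le k$. Lemma 4(b) for $p$ and Lemma 4(a) for $w$ give the second line in
$$
\begin{aligned}
r(A)b&=p(A)b+m(A)^{-1}\,w(A)b,\\
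\mathsf{lan}_k(r)&=p(A)b+Qm(T)^{-1}Q^{\mathsf T}\,w(A)b.
\end{aligned}
$$
Subtracting and substituting $w=m(r-p)$, we obtain
$$
r(A)b-\mathsf{lan}_k(r)=\big[m(A)^{-1}-Qm(T)^{-1}Q^{\mathsf T}\big]\;m(A)\;\big(r(A)b-p(A)b\big).
\tag{3}
$$

Since $m$ has no zero in $\mathcal I$, we may assume that it is positive there, by negating both $n$ and $m$ if necessary. Let $\alpha$ and $\beta$ be its minimum and maximum on $\mathcal I$. The spectra of $A$ and $T$ lie in $\mathcal I$, so both matrices in the bracket lie between $0$ and $\alpha^{-1}I$ in the semidefinite order. Their difference therefore has norm at most $\alpha^{-1}$. Also $\|m(A)\|\le\beta$, so
$$
\|r(A)b-\mathsf{lan}_k(r)\|\le\frac\beta\alpha\,\|r(A)b-p(A)b\|.
\tag{4}
$$

Finally, each $|x-z_j|$ is monotone on $\mathcal I$, and the endpoints of $\mathcal I$ are eigenvalues of $A$. Thus
$$
\frac\beta\alpha\le\prod_{j=1}^q\frac{\max_{x\in\mathcal I}|x-z_j|}{\min_{x\in\mathcal I}|x-z_j|}=\prod_{j=1}^q\kappa(A-z_jI).
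\tag{5}
$$
Minimizing over $p$ completes the proof. $\square$

### 2.2 Implications for complex poles

The denominator was factored only in the last step, so the argument proves more.

**Corollary 5.** *Let $r=n/m$, where $n$ and $m$ are real polynomials, $\deg m=q\ge1$, and $m$ has no zero in $\mathcal I$. If $k\ge\max\{\deg n,q\}$, then*
$$
\|r(A)b-\mathsf{lan}_k(r)\|\le\frac{\max_{\mathcal I}|m|}{\min_{\mathcal I}|m|}\;\min_{\deg p<k-q+1}\|r(A)b-p(A)b\|.
$$
*If the zeros $z_1,\dots,z_q\in\mathbb C$ of $m$ have real parts outside $\mathcal I$, the prefactor is at most $\prod_j\kappa(A-z_jI)$.*

*Proof.* The derivation of (4) applies unchanged. If $\operatorname{Re}z_j\notin\mathcal I$, then $|x-z_j|$ is monotone on $\mathcal I$, so (5) applies as well. $\square$

## 3 Dependence on the denominator degree

For $m(x)=x^q$ and positive definite $A$, the prefactor in Theorem 3 is $\kappa(A)^q$. Amsel et al. [1, Section 5] ask whether exponential growth in $q$ is necessary. Their hardest experiments, which use $r(x)=x^{-q}$, show ratios of about $\sqrt{q\,\kappa(A)}$. Other numerators produce much larger ratios.

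**Theorem 6.** *Let $q\ge1$, $k\ge\max\{q,2\}$, and $\kappa\ge3$. There are a positive definite $A\in\mathbb R^{(k+1)\times(k+1)}$ with $\kappa(A)=\kappa$, a vector $b$, and a polynomial $n$ of degree less than $k$ such that $r(x)=n(x)/x^q$ satisfies $r(A)b\ne0$ and*
$$
\|r(A)b-\mathsf{lan}_k(r)\|\ge\Big(\frac{\kappa^{q-1/2}}{1000\,q^2}-1\Big)\|r(A)b\|.
$$

The proof is in Appendix A. The choice $p=0$ has error $\|r(A)b\|$, so any prefactor in Definition 2 for this instance is at least the quantity in parentheses. For this denominator, the prefactor in Theorem 3 is therefore best possible up to a factor $O(q^2\sqrt\kappa)$.

## 4 Outlook

**Fixed numerators.** The numerator in Theorem 6 is chosen to suit $A$, $b$, and $k$. The theorem does not decide whether the fixed function $x^{-q}$ admits a prefactor polynomial in $q$ and $\kappa(A)$.

**Poles between eigenvalues.** Identity (3) holds whenever $m(A)$ and $m(T)$ are invertible. For poles inside $\mathcal I$, it shows that the iterate is nearly optimal at every step $k\ge\max\{\deg n,q\}$ at which $\|m(T)^{-1}\|$ is comparable to $\|m(A)^{-1}\|$. It would be useful to know how often such steps must occur.

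## A Proof of Theorem 6

We arrange for $n(A)b$ to involve only eigenvalues of $A$ near $\kappa$, while having a component along an eigenvector of $T$ with eigenvalue near $1$. Working in dimension $k+1$ with divided-difference weights follows the constructions in [8] and [5].

### A.1 The matrix

Put $\delta=1/(16q)$, and let $s\ge1$ be a parameter. In $\mathbb R^k$, let $e_1$ be the first coordinate vector, $u=(0,1,\dots,1)^{\mathsf T}/\sqrt{k-1}$, and $g=e_1+\delta u$. Fix distinct $\sigma_2,\dots,\sigma_k\in[1,1+\delta]$, and define
$$
\Sigma=\operatorname{diag}(\delta/s,\sigma_2,\dots,\sigma_k),\qquad
G=\begin{bmatrix}\Sigma\\ g^{\mathsf T}\end{bmatrix},\qquad
A=I+s^2GG^{\mathsf T}.
$$
Replacing $\Sigma$ by $\operatorname{diag}(0,1,\dots,1)$ and $g$ by $e_1$ changes $G$ by at most $2\delta$ in norm and makes its columns orthonormal. Hence the $k$ singular values of $G$ lie in $[1-2\delta,1+2\delta]$.

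Since $GG^{\mathsf T}$ is singular, $\kappa(A)=1+s^2\|G\|^2$. This is a continuous, unbounded function of $s$ that is less than $3$ at $s=1$. Choose $s$ so that $\kappa(A)=\kappa$. The first column of $G$ has norm at least $1$, so $s\le\sqrt\kappa$.

The range of $G$ is invariant under $A$, and the eigenvalues of $A$ on it are at least
$$
1+s^2(1-2\delta)^2\ge(1-8\delta)\big(1+s^2(1+2\delta)^2\big)\ge\Big(1-\frac1{2q}\Big)\kappa.
$$
By Bernoulli's inequality,
$$
\|A^{-q}y\|\le2\kappa^{-q}\|y\|\qquad\text{for all }y\in\operatorname{range}(G).
\tag{6}
$$

### A.2 The starting vector

The leading $k\times k$ block of $A$ is $D=I+s^2\Sigma^2=\operatorname{diag}(t_1,\dots,t_k)$. The $t_i$ are distinct, and $t_1=1+\delta^2$. The row below this block is $a^{\mathsf T}$, where $a=s^2\Sigma g$ has no zero entry. Set
$$
c_i=\frac1{a_i\prod_{l\ne i}(t_i-t_l)},\qquad b=\begin{bmatrix}c\\0\end{bmatrix}.
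$$
The number $a^{\mathsf T}D^jc$ is the coefficient of $x^{k-1}$ in the Lagrange interpolant of $x^j$ at $t_1,\dots,t_k$. It therefore vanishes for $0\le j\le k-2$. By induction,
$$
A^jb=\begin{bmatrix}D^jc\\0\end{bmatrix}\qquad(0\le j\le k-1).
$$
These vectors are linearly independent, because the $t_i$ are distinct and the $c_i$ are nonzero. Thus $\mathcal K_k(A,b)=\mathbb R^k\times\{0\}$. We take the columns of $Q$ to be the first $k$ coordinate vectors, so that $T=D$.

### A.3 The numerator

Let $y=G(\delta e_1-u)$. Its last entry is $g^{\mathsf T}(\delta e_1-u)=0$, so $y=n(A)b$ for some $n$ of degree less than $k$. Its first entry is $\delta^2/s$, and $\|y\|\le(1+2\delta)(1+\delta)\le3/2$. For $r(x)=n(x)/x^q$, inequality (6) gives
$$
0<\|r(A)b\|=\|A^{-q}y\|\le3\kappa^{-q}.
$$
By Lemma 4(a), $\mathsf{lan}_k(r)=QD^{-q}Q^{\mathsf T}y$. Keeping only the first entry and using $(1+\delta^2)^{-q}\ge1-q\delta^2\ge0.9$, we find
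$$
\|\mathsf{lan}_k(r)\|\ge\frac{\delta^2}{s(1+\delta^2)^q}\ge\frac{0.9}{256\,q^2\sqrt\kappa}\ge\frac{\kappa^{q-1/2}}{1000\,q^2}\,\|r(A)b\|.
$$
The triangle inequality finishes the proof. $\square$

## B Comparison to prior work

### B.1 The original proof

The proof in [1, Appendix A] introduces the intermediate functions $r_j(x)=n(x)/\prod_{i\le j}(x-z_i)$. Besides Lemma 4(b), it uses four steps:

1. a formula for the best Krylov approximation to $r_j(A)b$ in the norm induced by $\pm(A-z_jI)$;
2. a telescoping expansion of the Lanczos-FA error in terms of these $q$ approximations;
3. a conversion of each term to the Euclidean norm and then to an approximation error for $r$;
4. a critical point argument that bounds partial products of resolvents of $T$.

Section 2.1 needs none of these steps. It subtracts the competing polynomial first, after which the Lanczos-FA error is an explicit matrix times that competitor's error.

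The longer argument does give one thing that ours does not. Before being simplified to (1), it yields a bound with a separate term for each pole. For $m(x)=x^q$ and positive definite $A$, that bound has total prefactor at most $q\,\kappa(A)^{q-1/2}$, which is smaller than $\kappa(A)^q$ when $\kappa(A)>q^2$. Theorem 6 shows that the exponent $q-\frac12$ cannot be lowered.

### B.2 Related ideas

Subtracting a polynomial that Lanczos-FA reproduces exactly is the first step in the proof of the classical uniform bound [7, 9]. That proof then estimates $f-p$ on all of $\mathcal I$, which loses the dependence on the instance. Here Lemma 4(a) lets us keep the vector $(r-p)(A)b$.

For $q=1$, identity (3) is the usual expression of the Galerkin error through a projector, which is also the starting point of [1]. For $q>1$, the matrix $Qm(T)^{-1}Q^{\mathsf T}m(A)$ need not be a projector, and our estimate does not require it to be one.

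The vector $w(A)b=n(A)b-m(A)p(A)b$ is the residual minimized by the Arnoldi-OR method of Chen, Greenbaum, and Wellen [3], a relative of Lanczos-OR [2]. Those algorithms are designed to be optimal in a weighted norm, and their iterates generally differ from those of Lanczos-FA. Identity (3) shows that the same residual controls the error of Lanczos-FA.
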